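# Computing the Gold Standard: Approximating All Edge Sensitivities of an Odd-Depth GCN in Near-$m^{4/3}$ Time, with a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete curvature is used to locate over-squashing because the Jacobian norm is considered too expensive to evaluate on every edge. Under the usual path-activation assumption, the expected Jacobian of an $L$-layer GCN is proportional to an entry $J_L(u,v)$ of the $L$-th power of the normalized adjacency matrix. We show that **for odd $L$, this quantity can be approximated within a factor $1\pm\varepsilon$ on all edges of any unweighted graph of size $m$ in randomized time $\tilde O(L^2\varepsilon^{-4}m^{4/3})$**. For even $L$, the same algorithm has error $\varepsilon\max\{J_L,\min(J_{L-1},J_{L+1})\}$. The exponent is smaller than the best known worst-case exponent for computing augmented Forman curvature exactly. It is also optimal for every fixed $L\ge4$, provided that all-edges triangle detection needs $n^{2-o(1)}$ time on quasirandom graphs of degree $\sqrt n$. Under that hypothesis, any polynomially faster score that raises no false alarms misses almost all severely squashed edges of some graph. Under the standard sparse triangle hypothesis, the same holds for every score computable in time $O(m^{1.19})$.

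## 1 Introduction

Message passing compresses large neighborhoods into vectors of fixed size, and information can be lost on the way (Alon & Yahav, 2021). This over-squashing is measured by the Jacobian of one node's output with respect to another node's input. Computing it for all edges by direct propagation takes quadratic time on sparse graphs. Topping et al. (2022) therefore proposed discrete curvature as a surrogate.

Anonymous (n.d.) compared the surrogate with the Jacobian edge by edge and found that curvature overlooks many over-squashed edges. They introduced a better surrogate, the weighted augmented Forman-3 curvature (WAF3), and approximated it in linear time with MinHash. Their work leaves open the question that motivates every such surrogate:

> *What does it cost to find the over-squashed edges themselves, and can any cheaper score find them?*

We determine the exponent of this problem for every fixed odd depth $L\ge5$, with an unconditional upper bound and a conditional lower bound. There are four contributions.

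❶ **A counting inequality (Section 2).** At any odd depth, the $j$-th smallest degree-normalized edge sensitivity of any graph is at least $j/m^2$. Few edges can therefore be expensive to measure.

❷ **An algorithm for the Jacobian itself (Sections 3–5).** We approximate all edge sensitivities in time $\tilde O(L^2\varepsilon^{-4}m^{4/3})$, with relative error at odd depth and a weaker guarantee at even depth. The algorithm uses only sparse matrix–vector products, hashing and random walks.

❸ **A matching conditional lower bound (Section 6).** For fixed $L\ge4$, a polynomially faster algorithm would break the quadratic barrier for all-edges triangle detection in quasirandom graphs. This remains true if the algorithm need only find a polynomially small fraction of the severely squashed edges, without false alarms.

❹ **An obstruction at even depth (Section 6).** Relative error at depth two is at least as hard as triangle detection in arbitrary graphs.

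In the worst case, then, approximating the odd-depth Jacobian has no larger exponent than we know for exact curvature. Under a standard hypothesis, no near-linear surrogate can replace it.

## 2 Preliminary

**Graphs.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected and unweighted, with no isolated nodes. Let $\mathcal B(x)$ consist of $x$ and its neighbors. We put $d_x=|\mathcal B(x)|$, so degrees count the GCN self-loop, and $m=\sum_xd_x=\Theta(|\mathcal E|)$.

**Edge sensitivity.** A GCN layer is $\mathbf H^{(l+1)}=\mathsf{ReLU}(\tilde{\mathbf A}\mathbf H^{(l)}\mathbf W^{(l)})$, where $\tilde{\mathbf A}_{xy}=(d_xd_y)^{-1/2}$ for $y\in\mathcal B(x)$ and is zero otherwise. Define
$$J_L(u,v)=(\tilde{\mathbf A}^L)_{uv}.$$

**Assumption 1** (Di Giovanni et al., 2023). *Every path of the computation graph is active with the same probability.*

Under this assumption, $\mathbb E[\partial\mathbf h_v^{(L)}/\partial\mathbf h_u^{(0)}]$ is $J_L(u,v)$ times a matrix that does not depend on $u$ or $v$. We use the assumption only for this interpretation. All our results are statements about $J_L$.

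**The random-walk kernel.** Let $P$ be the walk that moves from $x$ to a uniform element of $\mathcal B(x)$. Set
$$k_t(x,y)=\frac{J_t(x,y)}{\sqrt{d_xd_y}}=\frac{P^t(x,y)}{d_y}=\sum_{\text{walks }x=x_0,\dots,x_t=y}\ \prod_{j=0}^t\frac1{d_{x_j}}.\tag{1}$$
Write $k_t^u=k_t(u,\cdot)$ and $\langle f,g\rangle=\sum_xd_xf(x)g(x)$, with norm $\|\cdot\|$. The operator $P$ is a self-adjoint contraction for this inner product, and
$$k_{s+t}(u,v)=\langle k_s^u,k_t^v\rangle,\qquad (P^sh)(u)=\langle k_s^u,h\rangle,\qquad\langle k_s^u,\mathbf 1\rangle=1.\tag{2}$$
On edges, define
$$\sigma_L=\begin{cases}k_L&L\text{ odd},\\ \min(k_{L-1},k_{L+1})&L\text{ even},\end{cases}\qquad J_L^\star=\begin{cases}J_L&L\text{ odd},\\ \max\{J_L,\min(J_{L-1},J_{L+1})\}&L\text{ even}.\end{cases}$$
Thus $J_L^\star=J_L$ unless $L$ is even and the sensitivity at depth $L$ is below that at both neighboring depths.

**Running times.** Arithmetic operations, comparisons, dictionary operations and random draws have unit cost. The notation $\tilde O$ hides factors polylogarithmic in $mL$. "With high probability" means with probability $1-m^{-c}$ for any prescribed constant $c$. The matrix multiplication exponent is $\omega$.

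Table 1: Worst-case cost of scoring all edges.

| Score | Accuracy | Time |
|---|---|---|
| $J_L$ by direct propagation | exact | $O(L\lvert\mathcal V\rvert m)$ |
| Augmented Forman-3 (AF3), via Alon et al. (1997) | exact curvature | $m^{2\omega/(\omega+1)+o(1)}$ |
| WAF3 with $H$ hashes (Anonymous, n.d.) | approximate curvature | $O(Hm)$ |
| **$J_L$, this paper** | error $\varepsilon J_L^\star$ | $\tilde O(L^2\varepsilon^{-4}m^{4/3})$ |

The algorithm rests on two inequalities. Appendix A contains every proof.

**Lemma 2 (How small an edge sensitivity can be).**

1. *For every edge $uv$ and every $t\ge\lfloor L/2\rfloor$, we have $\sigma_L(u,v)\ge\|k_t^u\|^2/d_v$ and $\|k_t^u\|^2\ge1/m$.*
2. *For odd $\ell$ and $\tau>0$, at most $\tau m^2$ ordered pairs of adjacent nodes have $k_\ell(u,v)\le\tau$.*

## 3 Every edge sensitivity in near-$m^{4/3}$ time

**Theorem 3 (Main theorem).** *Given $\mathcal G$, $L\ge1$ and $\varepsilon\in(0,1)$, a randomized algorithm runs in time $\tilde O(L^2\varepsilon^{-4}m^{4/3})$ and, with high probability, returns values satisfying*
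$$|\hat J(e)-J_L(e)|\le\varepsilon J_L^\star(e)\qquad\text{for every }e\in\mathcal E.$$
*For odd $L$, this is a $(1\pm\varepsilon)$-approximation of $J_L$ on every edge.*

No condition on degrees, expansion or the size of the sensitivities is needed. Parity stops mattering when an architecture mixes neighboring depths.

**Corollary 4 (Filters that mix depths).** *Let $c_0,\dots,c_L\ge0$ and $c_{L+1}=0$. Suppose that $c_\ell\le\beta(c_{\ell-1}+c_{\ell+1})$ for every even $\ell$ with $2\le\ell\le L$. Then all edge entries of $\sum_\ell c_\ell\tilde{\mathbf A}^\ell$ can be $(1\pm\varepsilon)$-approximated, with high probability, in time $\tilde O(L^3(1+\beta)^4\varepsilon^{-4}m^{4/3})$.*

This covers $J_{L-1}+J_L$ with $\beta=1$, and the residual propagation $((\mathbf I+\tilde{\mathbf A})/2)^L$ with $\beta=L$, at every depth.

- **Observation 1**: Exact AF3 determines the number of triangles on each edge. The best worst-case exponent we know for that task is $2\omega/(\omega+1)$. It is $18/13$ with the announced bound $\omega\le9/4$ (OpenAI, 2026), and reaches $4/3$ only if $\omega=2$. This is a worst-case comparison: on bounded-degree graphs AF3 takes linear time.

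To prove Theorem 3, fix $\Delta=m^{1/3}$. An edge is *heavy* if an endpoint has degree above $\Delta$, and *light* otherwise. The next two sections treat the two kinds. In both, $\xi\le1/10$ is an accuracy parameter with $1/\xi=O(m)$, and $\Lambda=C\log m$ for a large constant $C$.

## 4 Heavy edges: sharing a push

Call $Z$ a *$\lambda$-fine estimator* of $\mu$ if $\mathbb EZ=\mu$ and $Z$ is a nonnegative constant plus a sum of independent variables in $[0,\lambda]$. By Bernstein's inequality, for $\zeta\in(0,1]$ and $r>0$,
$$\operatorname{Var}Z\le\lambda\mu,\qquad\Pr\big[|Z-\mu|>\zeta(\mu+r)\big]\le2e^{-\zeta^2r/(3\lambda)}.\tag{3}$$
We use the bidirectional method of Lofgren et al. (2015) in the following form.

**Lemma 5 (Push, then walk).** *A node $v$ can be preprocessed at level $\theta\in(0,1]$ in time $O(L/\theta)$. Afterwards, for any node $x$, any $t\le L+1$ and any $\lambda>0$, a fresh $\lambda$-fine estimator of $k_t(v,x)$ can be drawn in time $O(L+L^2\theta/\lambda)$.*

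Applied to each edge separately and combined with Lemma 2, this method stops at exponent $3/2$. A node of high degree, however, can share one deep push among all its edges.

**Proposition 6 (Heavy edges).** *With high probability, $k_L$ can be estimated on all heavy edges with error $3\xi(k_L+\sigma_L)$, in time $\tilde O(L^2\xi^{-2}m^{4/3})$.*

## 5 Light edges: hashing the squared kernel

Light edges are the main difficulty. Their endpoints cannot pay for deep pushes. Random projections are also too slow: Lemma 2 only guarantees a correlation of $1/\Delta$ between the two kernels, and detecting that takes $\Delta^2$ projections.

We instead use the fact that the kernels are nonnegative. Let $\{s,t\}=\{\lfloor L/2\rfloor,\lceil L/2\rceil\}$, $a=k_s^u$ and $b=k_t^v$. Define
$$S_{s,t}(u,v)=\sum_{x:\,a(x)>0}d_x\,a(x)^2\,\phi(x),\qquad\phi(x)=\frac{b(x)}{a(x)+b(x)}.$$
Since $ab=a^2\frac b{a+b}+b^2\frac a{a+b}$, equation (2) gives
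$$k_L(u,v)=S_{s,t}(u,v)+S_{t,s}(v,u).\tag{4}$$
Because $0\le\phi\le1$, about $d_v$ samples from the distribution proportional to $d_xa(x)^2$ suffice to estimate $S_{s,t}(u,v)$. Moreover, $b(x)$ is only needed to a precision comparable with $a(x)$.

Neither $a$ nor $b$ can be written down for all nodes. We draw the samples through the following standard sketch.

**Lemma 7 (Recovering large coordinates).** *There is a random matrix $\Phi$ with $\tilde O(\xi^{-2})$ rows and the following property. Fix $z\in\mathbb R^{\mathcal V}$ with $\sum_x\min(z_x^2,1)\le3\Lambda$. With high probability, one can compute from $\Phi z$, in time $\tilde O(\xi^{-2})$, a list of pairs $(x,\tilde z_x)$. The list contains every $x$ with $|z_x|\ge1/2$, and every listed pair satisfies $|\tilde z_x-z_x|\le\xi$.*

As in MinHash, all nodes use the same random numbers. Nodes with flat kernels then draw their samples from a common pool, so walks started from that pool can be shared.

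---

**Algorithm 1** Estimating $S_{s,t}(u,v)$ for all ordered light edges

1. Put $H=\lceil\Lambda/\xi^2\rceil$. For every $u$, compute $q_u\in[2\|k_s^u\|^2,\,4\|k_s^u\|^2]$.
2. For every $i\le H\Delta$ and $x\in\mathcal V$, draw $U_{i,x}$ uniformly from $(0,1)$. Define
$$\lambda_{i,x}=\sqrt{\frac{U_{i,x}}{m\,d_x}},\qquad z_{u,i}(x)=k_s(u,x)\sqrt{\frac{d_x}{q_uU_{i,x}}}.$$
3. For every $i$, draw a matrix $\Phi_i$ from Lemma 7. Compute and decode $\Phi_iz_{u,i}$ for all $u$. Let $\mathcal L_{u,i}$ consist of the listed $x$ with $\tilde z_x\ge1$. For these, put $\tilde a=\tilde z_x\sqrt{q_uU_{i,x}/d_x}$.
4. Preprocess every $v$ with $d_v\le\Delta$ by Lemma 5, at level $\theta_v=1/(d_v\Delta)$.
5. For every $(i,x)$ with $\lambda_{i,x}<\Delta^{-2}$, run $N_{i,x}=\lceil H/(i\xi\lambda_{i,x})\rceil$ walks of length $t$ from $x$. Store how many end at each node.
6. For every ordered light edge $(u,v)$, every $i\le Hd_v$ and every $x\in\mathcal L_{u,i}$, obtain $\hat b$ as follows.
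   - If $\lambda_{i,x}\ge\Delta^{-2}$, draw a $\xi\lambda_{i,x}$-fine estimator of $k_t(v,x)$ by Lemma 5.
   - Otherwise, divide the number of stored walks for $(i,x)$ that end at $v$ by $N_{i,x}d_v$.
7. Return
$$\hat S(u,v)=\frac{q_u}{Hd_v}\sum_{i\le Hd_v}\ \sum_{x\in\mathcal L_{u,i}}\frac{\hat b}{\tilde a+\hat b}.$$

---

**Proposition 8 (Light edges).** *With probability at least $0.9$, Algorithm 1 runs in time $\tilde O(L^2\xi^{-4}m^{4/3})$ and estimates $S_{s,t}$ on every ordered light edge with error $O(\xi)(S_{s,t}+\sigma_L)$.*

Three costs are balanced here. Sketching costs about $m\Delta$. Samples with large $\lambda_{i,x}$ cost about $\Delta$ per edge. The shared walks for the remaining samples cost about $m^2/\Delta^2$. All three equal $m^{4/3}$.

## 6 Faster scores miss over-squashed edges

The *all-edges triangle* problem asks which edges of a graph lie in a triangle.

**Hypothesis 9.** *For every $c>0$, no randomized algorithm solves all-edges triangle in time $O(n^{2-c})$ on:*

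- ***(S)*** *all $n$-node graphs of maximum degree at most $\sqrt n$;*
- ***(Q)*** *those among them with at most $n^2$ four-cycles.*

Version (S) is the standard sparse triangle hypothesis. Version (Q) is formally stronger. It concerns the quasirandom graphs of Jin & Xu (2023), which include typical random graphs of density $1/(2\sqrt n)$. Appendix B discusses the status of both.

We prove the lower bound for a deliberately weak task, modeled on the missed over-squashing ratio of Anonymous (n.d.).

**Definition 10 (Detector).** *Let $\gamma\ge1$. A $\gamma$-detector at depth $L$ receives a graph and a threshold $\tau$. With high probability it returns a set $F$ of edges such that*
$$J_L(e)<\tau\ \text{ for all }e\in F,\qquad|F|\ge\frac1\gamma\,\big|\{e:J_L^\star(e)\le\tau/\gamma\}\big|.$$

A detector may not raise false alarms. It may ignore edges within a factor $\gamma$ of the threshold, and it need only report a $1/\gamma$ fraction of the rest.

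Theorem 3 gives a $2$-detector. Run it with $\varepsilon=1/4$ at depth $L$, and also at depths $L\pm1$ if $L$ is even. This approximates $J_L^\star$ within $1\pm1/4$. Then report the edges whose estimate is at most $5\tau/8$.

**Theorem 11 (Conditional optimality).** *Fix $L\ge4$ and $c>0$. There is $\eta>0$ for which the following hold.*

1. *Under (Q), no $m^\eta$-detector runs in time $O(m^{4/3-c})$.*
2. *Under (S), no $m^\eta$-detector runs in time $O(m^{\kappa-c})$, where $\kappa=1+\frac{3-\omega}{8-2\omega}>1.19$.*

The reduction attaches many leaves to common neighbors, as the counterexample of Anonymous (n.d.) does. Here the leaves hold the walk in place, so that a single triangle is still visible at depth $L$.

- **Observation 2**: Under (S), no thresholding of a near-linear score gives even an $m^\eta$-detector at a fixed depth $L\ge4$. This includes WAF3 with $m^{o(1)}$ hashes, and any other curvature computable in that time.

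Finally, the weaker guarantee at even depth reflects a real obstruction.

**Proposition 12 (Depth two).** *Triangle detection in an arbitrary graph of size $m$ reduces, in linear time, to $(1\pm1/2)$-approximating $J_2$ on all edges of a graph of size $O(m)$.*

Relative error at all depths in time $\tilde O(m^{4/3})$ would therefore detect triangles in that time. We know such a triangle bound, even up to $m^{o(1)}$ factors, only if $\omega=2$.

## 7 Conclusion

At odd depth, every edge sensitivity can be approximated to relative error in time $\tilde O(L^2\varepsilon^{-4}m^{4/3})$. Under (Q), the exponent is optimal for each fixed odd $L\ge5$. For fixed even $L\ge4$, it is optimal for the weaker guarantee of Theorem 3.

We do not determine the exponent at depth three, or the exponent for relative error at even depth. The results concern $J_L$, and so describe a ReLU network only through Assumption 1.

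## 8 Reproducibility statement

This paper reports no experiments. Apart from standard concentration inequalities, the proofs rely on one external theorem. It is stated in Appendix A.7 and used only for Theorem 11(2).

## References

A. Abboud, K. Bringmann, S. Khoury, and O. Zamir. Hardness of approximation in P via short cycle removal: Cycle detection, distance oracles, and beyond. *STOC*, 2022. arXiv:2204.10465.

J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

N. Alon, R. Yuster, and U. Zwick. Finding and counting given length cycles. *Algorithmica*, 1997.

U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. *ICLR*, 2021.

R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.

A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

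Anonymous. Rethinking the gold standard: Why discrete curvature fails to fully capture over-squashing in GNNs? Manuscript under review, n.d.

S. Banerjee and P. Lofgren. Fast bidirectional probability estimation in Markov models. *NIPS*, 2015.

C. Bertram and M. V. Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843, 2026.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

D. Cheng, Y. Cheng, Y. Liu, R. Peng, and S.-H. Teng. Spectral sparsification of random-walk matrix polynomials. arXiv:1502.03496, 2015.

G. Cormode and S. Muthukrishnan. What's hot and what's not: Tracking most frequent items dynamically. *ACM TODS*, 2005.

G. Cui, Z. Wei, and M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang. Sampling methods for inner product sketching. *PVLDB*, 2024.

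F. Di Giovanni, L. Giusti, F. Barbero, G. Luise, P. Liò, and M. Bronstein. On over-squashing in message passing neural networks: The impact of width, depth, and topology. *ICML*, 2023.

C. Jin and Y. Xu. Removing additive structure in 3SUM-based reductions. *STOC*, 2023. arXiv:2211.07048.

H. Jowhari, M. Sağlam, and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.

K. Kutzkov. LoNe Sampler: Graph node embeddings by coordinated local neighborhood sampling. *AAAI*, 2023.

P. Lofgren, S. Banerjee, and A. Goel. Bidirectional PageRank estimation: From average-case to worst-case. arXiv:1507.08705, 2015.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 2011.

J. Topping, F. Di Giovanni, B. Chamberlain, X. Dong, and M. Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. *ICLR*, 2022.

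## A Proofs & Derivations

We apply (3) polynomially many times in $m$, each time with failure probability at most $2e^{-\Lambda/3}$. For large $C$, all these applications succeed together with high probability.

### A.1 Proof of Lemma 2

Cauchy–Schwarz gives $\|f\|^2\ge\langle f,\mathbf 1\rangle^2/m$ for every $f$. Hence $\|k_t^u\|^2\ge1/m$. Conditioning on the last step of the walk gives
$$k_{2s+1}(u,v)=\frac1{d_v}\sum_{w\in\mathcal B(v)}k_{2s}(u,w).\tag{5}$$

*Part 1.* Keep only $w=u$ in (5). This gives $k_{2s+1}(u,v)\ge\|k_s^u\|^2/d_v$. The odd depths $2s+1$ in the definition of $\sigma_L$ have $s\le\lfloor L/2\rfloor\le t$. Since $k_t^u=P^{t-s}k_s^u$, we have $\|k_s^u\|\ge\|k_t^u\|$, as required.

*Part 2.* Write $\ell=2s+1$. Let $F$ be the set of pairs in question, and let $F_v=\{u:(u,v)\in F\}$. Keep only $w\in F_v$ in (5):
$$\sum_{u\in F_v}k_\ell(u,v)\ge\frac1{d_v}\Big\|\sum_{u\in F_v}k_s^u\Big\|^2\ge\frac{|F_v|^2}{d_vm}.$$
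Summing over $v$ and applying Cauchy–Schwarz gives $\tau|F|\ge|F|^2/m^2$. ∎

### A.2 Proof of Lemma 5

Put $f_0=k_0^v$. For $j=0,\dots,L+1$, define
$$g_j=f_j\mathbf 1_{\{f_j>\theta\}},\qquad r_j=f_j-g_j,\qquad f_{j+1}=Pg_j.$$
The operator $P$ preserves $\langle\cdot,\mathbf 1\rangle$, so $\langle f_j,\mathbf 1\rangle\le1$. The support of $g_j$ therefore has total degree at most $1/\theta$, and $f_{j+1}$ is computed in time $O(1/\theta)$.

Induction on $t$ gives
$$k_t^v=g_t+\sum_{j=0}^tP^{t-j}r_j.$$
Let $X_0=x,X_1,\dots,X_t$ be a random walk. The variable $Y=\sum_{j=0}^tr_j(X_{t-j})$ lies in $[0,(t+1)\theta]$ and has mean $k_t(v,x)-g_t(x)$. Return $g_t(x)$ plus the average of $\lceil(t+1)\theta/\lambda\rceil$ independent copies of $Y$. Each copy costs $O(L)$. ∎

### A.3 Proof of Proposition 6

At most $m/\Delta=\Delta^2$ nodes have degree above $\Delta$. Preprocess each at level $\theta=\Delta^{-2}$. This costs $O(L\Delta^4)=O(Lm^{4/3})$.

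*Odd depths.* Fix an odd $\ell\le L+1$ and a heavy edge, and let $k$ be its value of $k_\ell$. For $\tau=1,\frac12,\frac14,\dots$, draw a $(\xi^2\tau/\Lambda)$-fine estimator $Z$ of $k$, using a preprocessed endpoint. Stop and return $Z$ as soon as $Z\ge\tau$.

By (3), $|Z-k|\le\xi(k+\tau)$ in every round. This has two consequences.

- If $k\ge2\tau$, the procedure stops. Since $k\le1$, round $\tau$ is reached only if $k<4\tau$. Lemma 2(1) gives $k\ge m^{-2}$, so there are $O(\log m)$ rounds.
- On stopping, $\tau\le(1+\xi)k+\xi\tau$. Hence $\tau\le2k$, and the error is at most $3\xi k$.

By Lemma 2(2), at most $\min(m,4\tau m^2)$ edges reach round $\tau$. That round therefore costs
$$O\Big(Lm+\tau m^2\cdot\frac{L^2\theta\Lambda}{\xi^2\tau}\Big)=\tilde O(L^2\xi^{-2}m^{4/3}).$$
Taking $\ell=L$ settles odd $L$.

*Even depths.* Run the procedure for $\ell=L-1$ and $\ell=L+1$. For each edge, let $\tau$ be the smaller of its two final thresholds, so $\tau\le2\sigma_L$. Return a $(\xi^2\tau/\Lambda)$-fine estimator of $k_L$. Its error is at most $\xi(k_L+2\sigma_L)$. Its cost obeys the same bound as a round already performed for that edge. ∎

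### A.4 Proof of Lemma 7

Label the nodes with $\nu=\lceil\log_2|\mathcal V|\rceil$ bits. In one *trial*, assign each node independently a random sign and one of $M=\lceil30\Lambda(\nu+2)/\xi^2\rceil$ buckets. For each bucket, record the signed sum of $z$ over its members. For each bit position, also record the signed sum over those members whose bit is $1$.

Fix $x$. At most $3\Lambda$ coordinates exceed $1$ in absolute value. The probability that one of them, other than $x$, falls in the bucket of $x$ is at most $3\Lambda/M$.

The remaining coordinates other than $x$ contribute a term of second moment at most $3\Lambda/M$ to each of the $\nu+1$ sums of that bucket. By Chebyshev's inequality and a union bound, with probability at least $0.9$ every such sum is within $\xi$ of the contribution of $x$ alone. Call the trial *good for $x$* in that case.

A good trial estimates $z_x$ within $\xi$, by the sign of $x$ times the bucket sum. If $|z_x|\ge1/2$, it also reveals the label of $x$: a bit is $1$ exactly when its sum exceeds $1/4$ in absolute value.

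Run $O(\log m)$ trials and list every valid label read from a bucket. Let $\tilde z_x$ be the median of the estimates of $z_x$. With high probability, for every $x$ a majority of the trials are good, which proves the claim. ∎

### A.5 Proof of Proposition 8

**Norms.** Let $h(x)=g_x/\sqrt{d_x}$, with independent standard Gaussians $g_x$. By (2), $(P^sh)(u)$ is a centered Gaussian of variance $\|k_s^u\|^2$. Take $q_u$ to be three times the average of its square over $O(\log m)$ choices of $h$. With high probability all $q_u$ lie in the required intervals. This takes time $\tilde O(Lm)$.

Condition on these values. Lemma 2(1) gives
$$q_u\ge1/m,\qquad q_u/d_v\le4\sigma_L(u,v).\tag{6}$$

**The lists.** Fix $u$, and write $a=k_s^u$ and $p(x)=d_xa(x)^2/q_u$. Then $\sum_xp(x)\le1/2$ and $z_{u,i}(x)^2=p(x)/U_{i,x}$. Consequently
$$\mathbb E\sum_x\min(z_{u,i}(x)^2,1)=\sum_xp(x)\Big(1+\ln\frac1{p(x)}\Big)\le2+\ln m\le\Lambda.$$
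The summands are independent and lie in $[0,1]$. By (3) with $\zeta=1$ and $r=\Lambda$, the sum is at most $3\Lambda$ for all $u$ and $i$.

Lemma 7 therefore applies, and with high probability
$$\{x:z_{u,i}(x)\ge1+\xi\}\subseteq\mathcal L_{u,i}\subseteq\{x:z_{u,i}(x)\ge1-\xi\}.\tag{7}$$
In particular $|\mathcal L_{u,i}|\le6\Lambda$. For $x\in\mathcal L_{u,i}$, the bounds $\tilde z_x\ge1$ and $q_u\ge1/m$ give
$$|\tilde a-a(x)|\le\xi\tilde a,\qquad\tilde a\ge\lambda_{i,x}.\tag{8}$$

**Sampling error.** Fix an ordered light edge $(u,v)$. Put $S=S_{s,t}(u,v)$ and $\mu=Hd_vS/q_u$. For $c\in\{1-\xi,1+\xi\}$, let
$$T_c=\sum_{i\le Hd_v}\ \sum_{x:\,a(x)>0}\phi(x)\,\mathbf 1\{z_{u,i}(x)\ge c\}.$$
Since $p(x)\le1/2\le c^2$, each indicator has mean exactly $p(x)/c^2$. The indicators are independent, so $T_c$ is a $1$-fine estimator of $\mu/c^2$.

Apply (3) with $\zeta=\xi$ and $r=H$. By (7), the sum
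$$T=\sum_{i\le Hd_v}\sum_{x\in\mathcal L_{u,i}}\phi(x)$$
lies between $T_{1+\xi}$ and $T_{1-\xi}$. Hence
$$|T-\mu|=O(\xi)(\mu+H).\tag{9}$$

**Error from the walks.** Condition on Steps 1–3, and assume that (7)–(9) hold. For the fixed edge $(u,v)$, the variables $\hat b$ for different $(i,x)$ are independent.

Each $\hat b$ is a $\xi\lambda_{i,x}$-fine estimator of $b=k_t(v,x)$. In the first case of Step 6 this holds by construction. In the second, the mean is $P^t(x,v)/d_v=b$. Since $i\le Hd_v$, one walk contributes at most
$$\frac1{N_{i,x}d_v}\le\frac{i\xi\lambda_{i,x}}{Hd_v}\le\xi\lambda_{i,x}.$$

Let $\psi(y)=y/(\tilde a+y)$. For $y\ge0$ we have the identity
$$\psi(y)=\psi(b)+\psi'(b)(y-b)-\frac{\tilde a\,(y-b)^2}{(\tilde a+b)^2(\tilde a+y)}.$$
Take expectations at $y=\hat b$, and use (3) and (8):
$$0\le\psi(b)-\mathbb E\psi(\hat b)\le\frac{\operatorname{Var}\hat b}{(\tilde a+b)^2}\le\frac{\xi\tilde a\,b}{(\tilde a+b)^2}\le\xi\psi(b).$$
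By (8), we also have $|\psi(b)-\phi(x)|\le\xi\phi(x)$.

The double sum in Step 7 is thus a $1$-fine estimator of a number within $O(\xi)T$ of $T$. Applying (3) once more, together with (9), shows that it is within $O(\xi)(\mu+H)$ of $\mu$. Multiplying by $q_u/(Hd_v)$ and using (6) gives
$$|\hat S-S|=O(\xi)(S+q_u/d_v)=O(\xi)(S+\sigma_L).$$

**Running time of Steps 2–4.** The vectors $z_{u,i}$ are never formed. For a row $\varphi$ of $\Phi_i$, put $h(x)=\varphi(x)/\sqrt{d_xU_{i,x}}$. By (2),
$$\sum_x\varphi(x)z_{u,i}(x)=q_u^{-1/2}(P^sh)(u).$$
One row is therefore evaluated for all $u$ in time $O(Lm)$. There are $\tilde O(H\Delta\xi^{-2})$ rows altogether. Including decoding, the cost is $\tilde O(L\xi^{-4}m\Delta)$.

Step 4 costs $\sum_vO(Ld_v\Delta)=O(Lm\Delta)$.

**Running time of Step 5.** The event $\lambda_{i,x}<\Delta^{-2}$ is the event $U_{i,x}<md_x\Delta^{-4}$. Thus
$$\mathbb E\big[\lambda_{i,x}^{-1}\mathbf 1\{\lambda_{i,x}<\Delta^{-2}\}\big]\le\int_0^{md_x\Delta^{-4}}\sqrt{\frac{md_x}{y}}\,dy=\frac{2md_x}{\Delta^2}.$$
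The expected number of walks is therefore at most
$$\sum_{i\le H\Delta}\Big(|\mathcal V|+\frac H{i\xi}\cdot\frac{2m^2}{\Delta^2}\Big)=\tilde O(\xi^{-3}m^{4/3}).$$
Each walk costs $O(L)$. By Markov's inequality, the number of walks is at most $20$ times this bound with probability at least $0.95$.

**Running time of Steps 6–7.** The edge $(u,v)$ requests at most $6\Lambda Hd_v$ values $\hat b$. A stored value takes one look-up. Since $d_v\le\Delta$, a call to Lemma 5 costs
$$O\big(L+L^2\theta_v\Delta^2/\xi\big)=O\big(L^2\Delta/(\xi d_v)\big).$$
Each edge thus costs $\tilde O(L^2\xi^{-3}\Delta)$. Adding all the costs proves the proposition. ∎

### A.6 Proofs of Theorem 3 and Corollary 4

If $\varepsilon<1/m$, exact computation in time $O(Lm^2)$ meets the stated bound. Otherwise, let $\xi$ be a sufficiently small constant multiple of $\varepsilon$.

Use Proposition 6 on heavy edges. On light edges, run Algorithm 1 for both orders of $(s,t)$ and apply (4). With probability at least $3/4$, the computation finishes in the stated time and has error at most $\varepsilon\max(k_L,\sigma_L)$ on every edge. Multiplying by $\sqrt{d_ud_v}$ gives error $\varepsilon J_L^\star$.

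Repeat $O(\log m)$ times, letting any run that exceeds the time bound return zeros. The edgewise median is correct with high probability. This proves Theorem 3.

For the corollary, the term $\ell=0$ vanishes on edges. Apply Theorem 3 at each depth $1,\dots,L$ with accuracy $\varepsilon/(1+2\beta)$. For even $\ell$,
$$c_\ell J_\ell^\star\le c_\ell J_\ell+\beta\,(c_{\ell-1}J_{\ell-1}+c_{\ell+1}J_{\ell+1}).$$
Hence $\sum_\ell c_\ell J_\ell^\star\le(1+2\beta)\sum_\ell c_\ell J_\ell$, which gives relative error $\varepsilon$. ∎

### A.7 Proof of Theorem 11

Constants in this subsection may depend on $L$.

**Lemma 13.** *Fix $L\ge4$. Let $\Gamma$ have $n$ nodes and maximum degree at most an integer $\delta\le\sqrt n$. Let $W$ be $n\delta^2$ plus the number of four-cycles of $\Gamma$, and let $1\le K\le\delta$ be an integer. Then all-edges triangle in $\Gamma$ can be solved, with high probability, by $\tilde O(K\gamma)$ calls to a $\gamma$-detector on graphs of size $O(K^2n\delta)$. The additional time is $\tilde O(K^3\gamma n\delta+\gamma W/K)$.*

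*Proof.* Take three copies $V_1,V_2,V_3$ of the node set of $\Gamma$, and put $Y=V_1\cup V_2$. Partition each of $V_1,V_2$ into $\lceil n/\delta^2\rceil$ *blocks* of at most $\delta^2$ nodes. Put $D=3K\delta$.

**The graph.** Let $X\subseteq V_3$, and let $Q\subseteq V_1\times V_2$ be a set of pairs that are edges of $\Gamma$. Build $\mathcal G(Q,X)$ as follows.

- Include the edges of $Q$.
- Join each $x\in X$ to both copies in $Y$ of each of its $\Gamma$-neighbors, and give it $2\delta$ leaves.
- Give each block $D$ new *hubs*, each with $K\delta^2$ leaves. Join each $y\in Y$ to as many hubs of its block as are needed to make $d_y=D$.

This graph has size $O(K^2n\delta)$. Call the hubs and the nodes of $X$ *centers*. We have $2\delta\le d_x\le5\delta$ on $X$, and $K\delta^2\le d_h\le3K\delta^2$ on hubs. Leaves have degree $2$, and they account for at least a third of the degree of each center.

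Let $Q_0$ consist of the pairs in $Q$ with no common neighbor in $X$. Set $\tau=2^{-L-1}/(\delta D)$.

**Every edge outside $Q_0$ has $J_L\ge\tau$.** Suppose $(u,v)\in Q$ has a common neighbor $x\in X$. Consider the walks that go from $u$ to $x$, spend $L-3$ consecutive positions at one leaf of $x$, return to $x$ and end at $v$. By (1),
$$J_L(u,v)\ge D\cdot\frac{2\delta\cdot2^{3-L}}{D^2(5\delta)^2}\ge\tau.$$

Every edge outside $Q$ joins a center $y$ to a node $z$ with $d_z\le D$. Consider the walks that start at $y$, spend $L-2$ positions at one of its leaves, return to $y$ and end at $z$. They give $J_L(y,z)\ge2^{-L}/\sqrt{d_yd_z}$. This is at least $\tau$, because $d_yd_z\le5K\delta^2D\le(2\delta D)^2$.

**Few edges of $Q_0$ have $J_L^\star>\tau/\gamma$.** Cut a walk between nodes of $Y$ at each of its visits to $Y$. Each piece is a self-loop, an edge of $Q$, or an excursion into the star formed by one center $c$ and its leaves. For an excursion of given length $r$ and given endpoints, the interior nodes have total weight at most $k_{r-2}(c,c)\le1/d_c$ in (1).

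Let $\mathbf Q$ be the symmetric adjacency matrix of $Q$ on $Y$. Let $\mathbf C$ be the $Y\times X$ adjacency matrix, and let $\mathbf B$ be the indicator matrix of lying in the same block. Define
$$\mathbf R=\mathbf Q+\mathbf R',\qquad\mathbf R'=\mathbf I+\frac L\delta\,\mathbf C\mathbf C^{\top}+\frac{3L}\delta\,\mathbf B.$$
The entry $\mathbf R(y,y')$ bounds the total interior weight of all pieces from $y$ to $y'$ of length at most $L$.

The endpoints of a pair $(u,v)\in Q_0$ share no center. A walk of length $\ell\in\{L-1,L\}$ between them therefore has at least two pieces. Hence
$$J_\ell(u,v)\le\sum_{i=2}^LD^{-i}\,\mathbf R^i(u,v).\tag{10}$$

The matrices $\mathbf Q,\mathbf R',\mathbf R$ are symmetric and nonnegative, with row sums $O(\delta)$. Their operator norms are thus $O(\delta)$. The graph $\Gamma$ has $O(W)$ closed walks of length four, so $\|\mathbf Q^2\|_F^2$ and $\|\mathbf C\mathbf C^\top\|_F^2$ are $O(W)$. Also $\|\mathbf I\|_F^2=2n$ and $\|\mathbf B\|_F^2\le2n\delta^2$. It follows that
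$$\|\mathbf R'\|_F=O(\sqrt W/\delta),\qquad\|\mathbf Q\mathbf R\|_F=O(\sqrt W),\qquad\|\mathbf R^2\|_F=O(\sqrt W).$$

For $i\ge3$, these bounds give
$$\operatorname{tr}(\mathbf Q\mathbf R^i)\le\|\mathbf Q\mathbf R\|_F\,\|\mathbf R\|_{\rm op}^{i-3}\,\|\mathbf R^2\|_F=O(W\delta^{i-3}).$$
The same bound holds for $i=2$. Indeed, $Q$ is bipartite, so $\operatorname{tr}\mathbf Q^3=0$ and
$$\operatorname{tr}(\mathbf Q\mathbf R^2)=2\operatorname{tr}(\mathbf Q^2\mathbf R')+\operatorname{tr}(\mathbf Q\mathbf R'^2)=O(W/\delta).$$

Since $J_L^\star\le J_{L-1}+J_L$, summing (10) yields
$$\sum_{e\in Q_0}J_L^\star(e)\le\sum_{i=2}^LD^{-i}\operatorname{tr}(\mathbf Q\mathbf R^i)=O\Big(\frac W{K^2\delta^3}\Big).$$
Now $\tau=\Theta(1/(K\delta^2))$. So at most $N_0=O(\gamma W/(K\delta))$ edges of $Q_0$ have $J_L^\star>\tau/\gamma$. This bound is uniform in $Q$ and $X$.

**The algorithm.** Partition $V_3$ randomly into $K$ groups. With high probability, each node has $\tilde O(\delta/K)$ neighbors in each group. Process the groups $X$ one at a time:

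1. Let $Q$ contain all pairs in $V_1\times V_2$ that are edges of $\Gamma$ and for which no triangle has yet been found.
2. Repeat $\lceil\gamma\ln(n\delta)\rceil+1$ times: call the detector on $\mathcal G(Q,X)$ with threshold $\tau$, and delete its output from $Q$.
3. For each remaining pair $(u,v)$, scan the neighbors of $u$ in $X$ for a triangle.

The detector returns only pairs in $Q_0$, so no triangle is lost. Each call deletes at least $(|Q_0|-N_0)/\gamma$ pairs. Initially $|Q_0|\le n\delta$, so after Step 2 we have $|Q_0|\le N_0+1$.

Over all groups, there are at most $n\delta$ successful scans and $K(N_0+1)$ unsuccessful ones. Each costs $\tilde O(\delta/K)$, for a total of $\tilde O(\gamma W/K)$. Building the graphs costs $\tilde O(K^3\gamma n\delta)$. ∎

We now prove the theorem. We may assume that the claimed running-time exponent is at least $1$, since a smaller one gives a stronger detector. Take $\gamma=n^{2\eta}$ and $K=\lceil n^{3\eta}\rceil$. For small $\eta$ and large $n$, the graphs of Lemma 13 have size at most $n^2$. An $m^\eta$-detector is then a $\gamma$-detector on them.

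*Part 1.* Here $\delta=\lfloor\sqrt n\rfloor$ and $W=O(n^2)$. The total time is
$$n^{\frac32(\frac43-c)+O(\eta)}+\tilde O(n^{2-\eta}).$$
For small $\eta$, this contradicts (Q).

*Part 2.* We use Theorem 1.6 of Abboud et al. (2022), specialized to four-cycles with their parameter $\varepsilon=\frac{3-\omega}4-\alpha$:

> Fix $0<\alpha<\frac{3-\omega}4$. Given an $n$-node graph of maximum degree at most $\sqrt n$, a randomized algorithm running in time $O(n^{2-\varepsilon})$ returns a set $E'$ of edges that lie in triangles, together with $n^{3/2-3\alpha}$ subgraphs. Every edge that lies in a triangle is in $E'$ or lies in a triangle of some subgraph. With high probability, each subgraph has $O(n^{1/2+\alpha})$ nodes and maximum degree $O(n^\alpha)$. The expected number of four-cycles in each subgraph is $O(n^{1/2+3\alpha})$.

Pad each subgraph with isolated nodes to $\Theta(n^{1/2+\alpha})$ nodes. Apply Lemma 13 with $\delta=\Theta(n^\alpha)$, so that the expected value of $W$ is $O(n^{1/2+3\alpha})$. The expected total time is
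$$O(n^{2-\varepsilon})+n^{\frac32-3\alpha+(\frac12+2\alpha)(\kappa-c)+O(\eta)}+\tilde O(n^{2-\eta}).$$
At $\alpha=\frac{3-\omega}4$ we have $(\frac12+2\alpha)\kappa=\frac12+3\alpha$. Choose $\alpha$ close enough to this value, and then $\eta$ small enough. All three exponents are then below $2$. Truncating the running time by Markov's inequality contradicts (S). Finally, $\omega<2.373$ gives $\kappa>1.19$. ∎

### A.8 Proof of Proposition 12

Let $\Gamma$ have no isolated nodes, and write $\delta_y$ for its degrees. Take three copies $V_1,V_2,V_3$ of its nodes. Join nodes in different copies whenever they are adjacent in $\Gamma$. Give each $y\in V_1\cup V_2$ a further $18\delta_y$ leaves.

Then $d_y\ge20\delta_y$ on $V_1\cup V_2$, and $d_x\le3\delta_x$ on $V_3$. For adjacent $u\in V_1$ and $v\in V_2$,
$$\sqrt{d_ud_v}\,J_2(u,v)=\frac1{d_u}+\frac1{d_v}+\sum_{x\in V_3\cap\mathcal B(u)\cap\mathcal B(v)}\frac1{d_x}.$$
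If $\Gamma$ is triangle-free, the right side always equals $1/d_u+1/d_v$.

Otherwise, choose a triangle $uvx$ in which $x$ has the smallest degree. Then $1/d_x\ge1/(3\delta_x)$, whereas $1/d_u+1/d_v\le1/(10\delta_x)$. The right side therefore exceeds $4(1/d_u+1/d_v)$. A $(1\pm1/2)$-approximation distinguishes the two cases. ∎

## B Related Work

Topping et al. (2022) and Di Giovanni et al. (2023) related over-squashing to powers of the normalized adjacency matrix. The edgewise comparison with curvature, and the use of MinHash to make a score scalable, come from Anonymous (n.d.).

Lemma 5 is the multi-step bidirectional estimator of Banerjee & Lofgren (2015) and Lofgren et al. (2015), which builds on the push procedure of Andersen et al. (2006). Bertram & Jensen (2026) and Cui et al. (2026) give recent bounds for local estimation problems in undirected graphs. Their guarantees for pairs of nodes involve a prescribed threshold below which the error is additive. Spielman & Srivastava (2011) handle all edges at once, but effective resistance is a squared distance and so survives random projection. The sparsifiers of Cheng et al. (2015) preserve quadratic forms of walk polynomials rather than individual entries.

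Several ingredients of Section 5 are known. Scaling coordinates by inverse uniform variables is precision sampling (Andoni et al., 2011; Jowhari et al., 2011). Lemma 7 combines CountSketch (Charikar et al., 2002) with bit tests (Cormode & Muthukrishnan, 2005). Daliri et al. (2024) estimate inner products of explicit vectors by coordinated sampling of squared entries, and Kutzkov (2023) draws coordinated samples from multi-hop neighborhoods. What we add is Lemma 2, the use of the bounded ratio in (4), and the sharing of walks according to $\lambda_{i,x}$. Together they give relative error on implicit kernels at exponent $4/3$.

The idea of charging false positives to four-cycles is due to Abboud et al. (2022). The exponent $\kappa$ is the one they obtained for cycle enumeration. Jin & Xu (2023) derived (Q) from the 3SUM hypothesis, which Alman & Vassilevska Williams (2026) have since refuted, so we assume (Q) directly. The latter authors note that their algorithms do not speed up the balanced sparse triangle problem, and they suggest its hardness as a replacement hypothesis. We know of no truly subquadratic algorithm for either version of Hypothesis 9.
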